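\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\cF{{\mathscr F}}
\def\cG{{\mathscr G}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cV{{\mathcal V}}
\def\Ind#1{{\mathbf 1}_{#1}}
\def\ol{\overline}
\def\wh{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Rational Speculation against a Currency Peg\\ of Unknown Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central bank defends a currency peg through linear permanent price impact and gives up when its inventory reaches a limit. Competitive speculators with quadratic trading costs know only the distribution of this limit, which is independent of the fundamentals, and they learn from the survival of the peg. For limits that are bounded away from zero and satisfy mild regularity and moment conditions, we prove that there is a unique equilibrium for all fundamentals and all cost levels if and only if the limit has nonincreasing mean residual life. Otherwise, self-fulfilling attacks occur for suitable deterministic fundamentals. For Bachelier fundamentals we solve the model without trading costs explicitly, and we prove that it is the small-cost limit under the same monotonicity condition. The solution contains Krugman's target zone model as a special case. It gives the time and size of the crash, and the exact relation between the bank's inventory and the local time at the peg.
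\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 91G80, 91A16, 60H30, 60J55
\medskip

\noindent{\it Key words:} currency peg, speculative attack, price impact, mean residual life, forward--backward equation, Skorokhod map, local time

\section{Introduction}

When the Swiss National Bank introduced a floor of 1.20 for the EUR/CHF rate in September 2011, it promised to buy foreign currency in unlimited quantities. In January 2015 it turned out that there was a limit. The bank withdrew, and the euro fell sharply within minutes. The British authorities had met their own limit, with the opposite sign, in September 1992. In such episodes, traders can guess that the central bank's tolerance is finite, but they do not know where it ends. They find out by watching how much the bank absorbs without giving up.

Neuman and Schied \cite{NS} described the defense of a peg in a price impact model. They showed that the smallest inventory that maintains the peg is given by the Skorokhod map and is a multiple of the local time of the exchange rate at the peg. They also found the strategy of an adversary who maximizes this inventory, net of trading costs. In their model, however, the peg never breaks and nobody trades for profit. It therefore cannot say when the peg collapses, how large the crash is, or whether the outcome is determined by the fundamentals at all. It also differs from the standard target zone model of Krugman \cite{K91}, in which the exchange rate has no local time at the peg.

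The purpose of this paper is to answer these questions. We keep the price impact, the trading costs and the intervention rule of \cite{NS}. We let the bank give up when its inventory reaches a capacity $K$ that the market does not know, and we add a continuum of speculators who trade for profit. Their trades determine how hard the bank is tested, and hence also what they learn about $K$.

Our main result, Theorem \ref{main thm}, concerns the expected remaining capacity
$$m(y)=E[K-y\,|\,K>y]$$
of a bank that has already bought $y$ units. If $m$ is nonincreasing, there is exactly one equilibrium for every continuous, square-integrable fundamental process and every positive level of trading costs. No Markov property, noise or smallness condition is needed. Conversely, suppose that $K$ is bounded away from zero and satisfies the regularity condition \eqref{standing}. If $m$ increases anywhere, then for small trading costs there are deterministic fundamentals with two equilibria, in which the collapse times have different laws. Self-fulfilling attacks thus become possible precisely when intervening can make the bank look stronger.

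We then remove the trading costs. When the free-floating rate is continuous, there is at most one equilibrium, whatever the shape of $m$. The multiplicity above therefore needs both secrecy and friction. For Bachelier fundamentals we find the frictionless equilibrium explicitly, and we show that it is the limit of the equilibria with trading costs if $m$ is nonincreasing. When $K$ is known, it is Krugman's solution, ended by an attack that exhausts the remaining capacity at once. When $K$ is exponentially distributed, it is a reflecting diffusion whose local time is proportional to the inventory, as in \cite{NS}, and it ends with a crash.

Attacks on a bank with finite reserves go back to \cite{K79,FG}, and to \cite{KR} for target zones. Uncertain reserves are already discussed in \cite{K79}, and uncertainty about the bank's threshold or behavior is known to produce discrete devaluations \cite{BC,Pastine,MA,Broner,Kurlat}. Multiple equilibria have been derived from a policy change after the collapse \cite{Obstfeld} and from learning with private information \cite{Chamley,AHP,Broner}. In \cite{AHP}, as here, the survival of the regime is informative. Uniqueness has been obtained from private signals \cite{MS} and from trading delays \cite{Guimaraes}. In our model all speculators have the same information, and at the collapse the bank merely stops buying. To our knowledge, the characterization by mean residual life is new. In the price impact literature, \cite{BMO} treats a trader who faces a given reflected price, and \cite{NSWX} a bank that faces a given trend. Equilibria with quadratic costs and no peg are studied in \cite{BFHM}.

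\section{Model setup and main results}

Let $(\Omega,\cF,(\cF_t)_{t\ge0},P)$ satisfy the usual conditions. We fix a lower peg $c$ and constants $\gamma,r>0$ and $\lambda\ge0$. A \emph{fundamental process} is a continuous adapted process $S$ with $S_0\ge c$ and
$$\|S\|^2:=E\Big[\int_0^\infty e^{-rt}S_t^2\,dt\Big]<\infty .$$
It is the exchange rate before any trades of the bank or the speculators. As in \cite{NS}, a purchase of $y$ units of foreign currency raises the rate permanently by $\gamma y$.

The bank's \emph{capacity} is a random variable $K>0$ that is independent of $\cF_\infty$. Let $G(y)=P[K>y]$, and let $\bar k\le\infty$ be the essential supremum of $K$. We assume throughout that
\begin{equation}\label{standing}
E[K^2]<\infty\qquad\text{and}\qquad G\text{ is locally Lipschitz on }[0,\bar k).
\end{equation}
An atom at $\bar k$ is allowed, so $K$ may be a known constant. We write $m_0=E[K]$ and $H(y)=E[y\wedge K]=\int_0^yG(k)\,dk$. On $[0,\bar k)$, the hazard rate and the mean residual life of $K$ are
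$$h(y)=-\frac{G'(y)}{G(y)},\qquad m(y)=E[K-y\,|\,K>y]=\frac{m_0-H(y)}{G(y)}.$$

A \emph{plan} is a continuous, nondecreasing, $(\cF_t)$-adapted process $Y$ with $Y_0=0$ and $Y\le\bar k$. It is the inventory that the bank holds as long as it has not given up. The collapse time and the actual inventory are
$$\tau=\inf\{t\,|\,Y_t\ge K\},\qquad I_t=Y_t\wedge K .$$
The market observes the smallest right-continuous filtration $(\cG_t)\supset(\cF_t)$ for which $I$ is adapted and $\tau$ is a stopping time. Note that this filtration depends on $Y$.

Let $\cV$ be the class of $(\cG_t)$-progressive processes $v$ with $\|v\|<\infty$, and put $Q^v_t=\int_0^tv_s\,ds$. There is a unit mass of identical speculators. If they buy at the aggregate rate $v$, the exchange rate is
\begin{equation}\label{price}
X_t=F_t+\gamma Q^v_t,\qquad\text{where }F_t=S_t+\gamma I_t .
\end{equation}
A single speculator takes $X$ and $F$ as given and chooses $\tilde v\in\cV$ to maximize
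\begin{equation}\label{objective}
J(\tilde v)=E\Big[\int_0^\infty e^{-rt}\Big(rF_tQ_t^{\tilde v}-X_t\tilde v_t-\kappa\tilde v_t^2-\lambda(Q_t^{\tilde v})^2\Big)dt\Big].
\end{equation}
This is the expected profit up to an independent exponential horizon with rate $r$. At that time, the position is valued at the rate $F$ that prevails once all speculative positions are unwound. The constant $\kappa>0$ measures slippage, as in \cite{Almgren,NS}. The constant $\lambda$ measures aversion to inventory and may be zero.

\begin{definition}\label{eq def}
An \emph{equilibrium} consists of a plan $Y$ and a rate $v\in\cV$ such that, for $X$ as in \eqref{price},
\begin{enumerate}[(i)]
\item $X_t\ge c$ for $t<\tau$, and $\int_0^\infty\Ind{\{X_t>c\}}\,dI_t=0$;
\item $v$ maximizes $J$ over $\cV$.
\end{enumerate}
\end{definition}

Condition (i) is the intervention rule of \cite{NS}, applied until the capacity is exhausted. It amounts to a limit order at $c$ whose size $K$ is hidden. We identify equilibria that agree up to null sets.

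\subsection{Uniqueness and self-fulfilling attacks}

\begin{theorem}\label{main thm}
\begin{enumerate}[{\rm(a)}]
\item If $m$ is nonincreasing, then there is exactly one equilibrium for every fundamental process and every $\kappa>0$.
\item Suppose that $K\ge k_0$ for a constant $k_0>0$ and that $m$ fails to be nonincreasing. Then, for every sufficiently small $\kappa>0$, there is a bounded deterministic fundamental process with two equilibria whose collapse times have different laws.
\end{enumerate}
\end{theorem}

Part (a) covers known capacities and all distributions with nondecreasing hazard rate, such as uniform and exponential distributions. Part (b) covers Pareto distributions with finite variance. It also covers a bank that is either weak or strong, if the two ranges of capacity are far enough apart. The fundamentals in (b) consist of a decline and two brief shocks, and they depend on $\kappa$.

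The mechanism behind (b) is as follows. Suppose that speculators expect the bank to buy little in total. Then they buy little themselves, and the first shock forces the bank deep into its capacity. If the peg survives and $m$ increases in this range, the bank now looks stronger than it would after a milder test. The speculators then buy enough to absorb more of the second shock, and the bank does buy little in total. The opposite expectation confirms itself in the same way.

\begin{remark}
The fundamentals in (a) may contain the impact of any $(\cF_t)$-progressive strategy of finite norm, such as that of the adversary in \cite{NS}. One may also value the final position at $X$ instead of $F$. By \eqref{foc} below, this has the same effect as replacing $\lambda$ by $\lambda-r\gamma/2$, so our results carry over if $\lambda\ge r\gamma/2$.
\end{remark}

\subsection{The limit of vanishing slippage}

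Let $a_0=r+2\lambda/\gamma$, and write
$$\wh\xi_t=E\Big[\int_t^\infty a_0e^{-a_0(s-t)}\xi_s\,ds\,\Big|\,\cG_t\Big]$$
for the right-continuous forward average of a process $\xi$. If $\xi$ is $(\cF_t)$-adapted, then $\cG_t$ can be replaced by $\cF_t$, because $K$ is independent of $\cF_\infty$. For $\kappa=0$, the first-order condition \eqref{foc} says that $X$ has drift $a_0(X-F)$. This is Krugman's equation \cite{K91}, and its solution of finite norm is $X=\wh F$. In particular, $\wh S$ is the free-floating rate.

Without slippage, the inventory may jump. We call $t$ a \emph{record time} of a nondecreasing process $Y$ if $Y_t>0$ and $Y_s<Y_t$ for all $s<t$. A \emph{frictionless equilibrium} is a right-continuous, nondecreasing, $(\cF_t)$-adapted process $Y$ with $0\le Y\le\bar k$ such that $X=\wh F$ satisfies $X_t\ge c$ for $t<\tau$, and $X_t\le c$ at all record times of $I$. Here $\tau$, $I$, $F$ and $(\cG_t)$ are defined as before. The next two results make no assumption on $m$.

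\begin{proposition}\label{frictionless prop}
If $\wh S$ is continuous, then there is at most one frictionless equilibrium.
\end{proposition}

Now let $(\cF_t)$ be the augmented filtration of a Brownian motion $B$, and suppose that
\begin{equation}\label{bachelier}
S_t=S_0+\mu t+\sigma B_t,\qquad \sigma>0,\qquad \min\{S_0,\,S_0+\mu/a_0\}>c .
\end{equation}
Then $\wh S=S+\mu/a_0$. We put $f^0=(c-\wh S)/\gamma$ and $M_t=\max_{s\le t}f^0_s$, and we let $\eta$ be the positive root of
$$\frac{\sigma^2}{2\gamma^2}\eta^2-\frac\mu\gamma\eta=a_0 .$$
Local time is normalized as in \cite{NS}, that is, $L_t^c(X)=\lim_{\eps\downarrow0}\frac1\eps\int_0^t\Ind{[c,c+\eps)}(X_s)\,d\langle X\rangle_s$.

\begin{theorem}\label{explicit thm}
Assume \eqref{bachelier}. There is a unique continuous function $D:[0,\bar k)\to(0,1/\eta]$ such that
\begin{equation}\label{D eq}
D(y)=\int_y^{\bar k}\frac{G(k)}{G(y)}\,e^{-\eta(x(k)-x(y))}\,dk,\qquad\text{where }x(y):=y+D(y).
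\end{equation}
Put $D(\bar k)=0$ if $\bar k<\infty$. The unique frictionless equilibrium is
$$Y^0_t=\sup\{y\in[0,\bar k)\,|\,x(y)\le M_t\}\qquad(\sup\emptyset=0).$$
Its collapse time $\tau^0$, inventory $I^0$ and exchange rate $X^0$ have the following properties.
\begin{enumerate}[{\rm(a)}]
\item With the reflecting Brownian motion $R_t=M_t\vee D(0)-f^0_t$, we have
\begin{equation}\label{X0}
X^0_t=c+\gamma\Big(R_t-D(Y^0_t)\big(1-e^{-\eta R_t}\big)\Big),\qquad t<\tau^0 .
\end{equation}
\item The peg collapses when $\wh S$ first reaches $c-\gamma(K+D(K))$. At that time, the exchange rate drops from $c$ to $c-\gamma D(K)$.
\item For $t<\tau^0$,
\begin{equation}\label{local time eq}
\frac1{2\gamma}L^c_t(X^0)=\int_0^{I^0_t}h(y)D(y)\,dy .
\end{equation}
\end{enumerate}
\end{theorem}

Our last result derives this solution from the price impact model.

\begin{theorem}\label{limit thm}
Assume \eqref{bachelier} and that $m$ is nonincreasing. Let $I^\kappa$ and $X^\kappa$ be the inventory and the exchange rate in the equilibrium with slippage $\kappa$. Then, for all $T>0$ and $p<1/6$,
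$$E\Big[\int_0^T|I^\kappa_t-I^0_t|\,dt\Big]=O(\kappa^p)\qquad\text{and}\qquad E\Big[\int_0^T|X^\kappa_t-X^0_t|\,dt\Big]\longrightarrow0\qquad\text{as }\kappa\downarrow0 .$$
\end{theorem}

\begin{remark}
Equation \eqref{D eq} is easily solved in two cases.

If $K>1/\eta$ is known, then $D(y)=\min\{1/\eta,K-y\}$. Formula \eqref{X0} is Krugman's smooth-pasting solution, and the local time vanishes. The last $1/\eta$ units are sold to the bank in one instant, and the exchange rate does not jump. This special case of Theorem \ref{explicit thm} is the solution of \cite{K91,KR}.

If $K$ is exponential with rate $h$, then $D=1/(h+\eta)$. Before the collapse, $X^0$ is a reflecting diffusion with volatility $\sigma h/(h+\eta)$ at the peg, and
$$I^0_t=\Big(1+\frac\eta h\Big)\frac1{2\gamma}L^c_t(X^0).$$
This is the local time formula of \cite{NS} with a larger constant. For the EUR/CHF floor, \cite{NS} reports that reserves follow an affine function of the local time, while \cite{LS} reports that the volatility vanishes near the peg. When $h/\eta$ is small, the model has the first feature exactly and the second approximately.
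\end{remark}

\begin{remark}
Theorem \ref{explicit thm} (b) shows what secrecy achieves. If $K$ is announced, the peg lasts until $\wh S$ reaches $c-\gamma K$, and there is no crash. If $K$ is hidden, the peg withstands a further fall of $\gamma D(K)$ in the fundamentals, and the crash has exactly this size.
\end{remark}

\section{Proofs}

\subsection{Reduction to a forward--backward system}

Let $a\ge r$ solve $(a-r)(\gamma+2\kappa a)=2\lambda$, and put
$$b=\frac\gamma{2\kappa}+a-r,\qquad\theta=\frac\gamma{2\kappa b}\in(0,1].$$
One checks that $a=\theta a_0$. As $\kappa\downarrow0$, we have $\kappa b\to\gamma/2$ and $\theta=1-O(\kappa)$. We write $\ol\xi$ for the forward average with rate $a$ in place of $a_0$, and
$$\cA\xi_t=\int_0^tbe^{-b(t-s)}\xi_s\,ds .$$
The first lemma is a linear--quadratic computation of the kind used in \cite{BFHM,BMO}.

\begin{lemma}\label{demand lemma}
Given a plan $Y$, condition {\rm(ii)} of Definition \ref{eq def} holds for exactly one $v\in\cV$. It is given by $\gamma Q^v=\theta\cA(\ol F-F)$.
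\end{lemma}

\begin{proof}
The maps $v\mapsto Q^v$, $\xi\mapsto\ol\xi$ and $\cA$ are bounded for $\|\cdot\|$, and $\|F\|<\infty$ by \eqref{standing}. As $J$ is concave, (ii) is equivalent to the first-order condition
\begin{equation}\label{foc}
X_t+2\kappa v_t=E\Big[\int_t^\infty e^{-r(s-t)}(rF_s-2\lambda Q^v_s)\,ds\,\Big|\,\cG_t\Big]\qquad P\otimes dt\text{-a.e.}
\end{equation}
Let $w$ be the difference of two solutions. We subtract the two equations, multiply by $e^{-rt}w_t$ and integrate. This gives $2\kappa\|w\|^2+(2\lambda+r\gamma/2)\|Q^w\|^2=0$, so $w=0$.

The stated $v$ satisfies $2\kappa(v+bQ^v)=\ol F-F$. Hence $\Pi:=X+2\kappa v$ equals $\ol F-2\kappa(a-r)Q^v$. This is a martingale plus a process with derivative
$$a(\ol F-F)-2\kappa(a-r)v=r(\Pi-F)+2\kappa(a-r)(b+r)Q^v=r(\Pi-F)+2\lambda Q^v .$$
Since $\|\Pi\|<\infty$, we have $\liminf_{T\to\infty}e^{-rT}E|\Pi_T|=0$, and \eqref{foc} follows.
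\end{proof}

For $y<\bar k$, define
\begin{equation}\label{u def}
u(y,w)=\frac{w-H(y)}{G(y)}=m(y)-\frac{m_0-w}{G(y)},
\end{equation}
and let $u(\bar k,\cdot)=m(\bar k)=0$ if $\bar k<\infty$.

\begin{proposition}\label{reduction prop}
Let $f=\frac1\gamma\big(c-S-\theta\cA(\ol S-S)\big)$. A plan $Y$ belongs to an equilibrium if and only if
\begin{equation}\label{system}
Y_t=\bar k\wedge\max_{s\le t}(f_s-q_s)_+,\qquad\text{where}\quad q=\theta\cA U,\quad U=u(Y,\ol W),\quad W=H(Y).
\end{equation}
\end{proposition}

\begin{proof}
The event $\{t<\tau\}=\{K>Y_t\}$ has conditional probability $G(Y_t)$ given $\cF_t$, and $\cG_t$ and $\cF_t$ have the same trace on it. For $s\ge t$, the increment $I_s-I_t$ vanishes off this event, and $E[I_s-I_t\,|\,\cF_\infty]=W_s-W_t$. Therefore
\begin{equation}\label{filter}
\ol I_t-I_t=\Ind{\{t<\tau\}}U_t .
\end{equation}
With $v$ from Lemma \ref{demand lemma}, we get $X_t-c=\gamma(Y_t+q_t-f_t)$ for $t\le\tau$. The right-hand side is independent of $K$. By Fubini's theorem, (i) thus holds if and only if $Y+q\ge f$ as long as $Y<\bar k$, and $dY$ is carried by $\{Y+q=f\}$. By Skorokhod's lemma, this is \eqref{system}.
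\end{proof}

We will study \eqref{system} for fixed $a$ and $b$, any $\theta\in[0,1]$, and any continuous adapted \emph{input} $f$ with $f_0\le0$. It involves only the filtration $(\cF_t)$. We always have $W\le\ol W\le m_0$ and $0\le U\le m(Y)$. For stopping times $\rho_1\le\rho_2\le\infty$, optional sampling gives
\begin{equation}\label{sampling}
e^{-a\rho_1}\ol W_{\rho_1}=E\Big[\int_{\rho_1}^{\rho_2}ae^{-as}W_s\,ds+e^{-a\rho_2}\ol W_{\rho_2}\,\Big|\,\cF_{\rho_1}\Big],
\end{equation}
where terms at time $\infty$ are zero. When we compare two solutions, we mark the second by a prime and write $\delta Y=Y-Y'$, and so on.

\subsection{Proof of Theorem \ref{main thm} (a)}

In this subsection $m$ is nonincreasing. Then $U$ and $q$ take values in $[0,m_0]$, and \eqref{u def} shows that
\begin{equation}\label{u monotone}
y\longmapsto u(y,w)\text{ is nonincreasing on }[0,\bar k)\text{ for every }w\le m_0 .
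\end{equation}
Since $H(y')-H(y)=m(y)G(y)-m(y')G(y')$, we also have
\begin{equation}\label{G ineq}
m(y)\big(G(y)-G(y')\big)\le H(y')-H(y)\qquad\text{for }y\le y' .
\end{equation}
The following comparison is the main step. It does not involve $b$, which will matter when $\kappa\downarrow0$.

\begin{lemma}\label{comparison lemma}
Let $Y$ and $Y'$ solve \eqref{system} with the same $\theta$ and with inputs $f$ and $f'$. Fix $t\ge0$, and let $\eps\ge0$ be an $\cF_t$-measurable random variable with $\delta f_s\le\eps$ for all $s\ge t$. Then, with $\eps'=\eps+(\delta q_t)_-$,
$$\delta\ol W_t\le H\big(Y_t\vee(Y'_t+\eps')\big)-H(Y'_t).$$
\end{lemma}

\begin{proof}
For $s\ge t$ let
$$N_s=\max\big\{\delta W_s,\ H(Y'_s+\eps')-H(Y'_s)\big\},\qquad\rho=\inf\{s\ge t\,|\,\delta\ol W_s\le N_s\}.$$
We have to show that $\delta\ol W_t\le N_t$.

On $[t,\rho)$ we have $\delta\ol W>(\delta W)_+$, and we claim that this forces $U\ge U'$. This is clear if $Y'=\bar k$. If $Y<Y'<\bar k$, it follows from $\ol W>\ol W'$ and \eqref{u monotone}. If $Y\ge Y'$, it follows from $G(Y)\le G(Y')$ and
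\begin{equation}\label{GU}
G(Y)U-G(Y')U'=\delta\ol W-\delta W .
\end{equation}
Since $\dot q=b(\theta U-q)$, we conclude that $\delta q_s\ge-(\delta q_t)_-$ on $[t,\rho]$.

Now suppose that $Y_s>Y'_s+\eps'$ for some $s\in[t,\rho]$. Then $Y'_s<\bar k$, and so
$$Y_s+q_s-f_s>Y'_s+q'_s-f'_s\ge0 .$$
Thus $Y$ is constant near $s$. It follows that the first term in the definition of $N$ is locally nonincreasing wherever it exceeds the second. The second term is nonincreasing because $H$ is concave. Both are continuous, so $N$ is nonincreasing on $[t,\rho]$.

Hence $\delta W_s\le N_t$ on $[t,\rho]$. By right-continuity, also $\delta\ol W_\rho\le N_t$ if $\rho<\infty$. Now apply \eqref{sampling} between $t$ and $\rho$.
\end{proof}

\begin{proposition}\label{stability prop}
Let $Y$ and $Y'$ solve \eqref{system} with the same $\theta$, and let $|\delta f|\le\eps$ for a constant $\eps$. Then
$$|\delta Y_t|\le\eps\Big(1+2\min\Big\{bt,\frac1{1-\theta}\Big\}\Big),\qquad t\ge0 .$$
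\end{proposition}

\begin{proof}
By right-continuity, Lemma \ref{comparison lemma} holds for all $t$ simultaneously. At a time when $\delta q\ge0$, it gives, with \eqref{GU},
$$G(Y)U-G(Y')U'\le H\big(Y\vee(Y'+\eps)\big)-H(Y)\le G(Y)(\eps-\delta Y)_+ .$$
We claim that then $\delta U\le|\delta Y|+\eps$. We may assume $Y<\bar k$, as otherwise $U=0$. If $Y\le Y'$, the left-hand side is at least $G(Y)\delta U$, and the claim follows. If $Y>Y'$, then $U\le m(Y')$ and \eqref{G ineq} yield
$$G(Y')\delta U\le\big(G(Y')-G(Y)\big)U+G(Y)\eps\le\delta W+G(Y)\eps\le G(Y')(\delta Y+\eps).$$
This proves the claim.

Let $q^*_t=\max_{s\le t}|\delta q_s|$, so that $|\delta Y|\le q^*+\eps$. By the claim and symmetry,
$$\frac d{dt}|\delta q|\le-b|\delta q|+\theta b(q^*+2\eps)\qquad\text{a.e.}$$
The function $q^*$ increases only when $q^*=|\delta q|$. Hence $\dot q^*\le b\big(2\eps-(1-\theta)q^*\big)_+$ a.e., and so $q^*_t\le2\eps\min\{bt,1/(1-\theta)\}$.
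\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm} {\rm(a)}]
Uniqueness follows from Proposition \ref{stability prop} with $\eps=0$. For existence we use the method of continuation, which is familiar from forward--backward SDEs \cite{HP}.

Let $\Psi(y,z)=u(y,H(z))$ for $0\le y\le z\le\bar k$. We have $0\le\Psi\le z-y$ and $\partial_z\Psi\in[0,1]$. Moreover $\partial_y\Psi=h\Psi-1\in[-1,0]$ a.e., because $h\Psi\le hm=1+m'\le1$. Since $U_t=E[\int_t^\infty ae^{-a(s-t)}\Psi(Y_t,Y_s)\,ds\,|\,\cF_t]$, any two plans satisfy
\begin{equation}\label{U Lipschitz}
|\delta U_t|\le|\delta Y_t|+\ol{|\delta Y|}_t .
\end{equation}

For $\theta=0$, \eqref{system} is solvable for every input. Suppose that this holds for some $\theta_0<1$, and let $0<\theta-\theta_0\le(1-\theta_0)/7$. For a bounded continuous adapted process $\phi$ with $\phi_0=0$, let $U^\phi$ belong to the solution with parameter $\theta_0$ and input $f-\phi$. By Proposition \ref{stability prop} and \eqref{U Lipschitz}, the map $\phi\mapsto(\theta-\theta_0)\cA U^\phi$ has Lipschitz constant at most $6(\theta-\theta_0)/(1-\theta_0)<1$ in the essential supremum norm. Its fixed point yields a solution with parameter $\theta$ and input $f$. By iteration we reach every $\theta<1$.

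Finally, the solution $Y^\theta$ for $\theta<1$ also solves \eqref{system} with parameter $1$ and input $f+(1-\theta)\cA U^\theta$. Proposition \ref{stability prop} gives
$$|Y^\theta_t-Y^{\theta'}_t|\le(1-\theta)m_0(1+2bt)\qquad\text{for }\theta<\theta'<1 .$$
Thus $Y^\theta$ converges as $\theta\uparrow1$. By \eqref{U Lipschitz}, the limit solves \eqref{system} with parameter $1$ and input $f$. Proposition \ref{reduction prop} and Lemma \ref{demand lemma} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main thm} (b)}

\emph{Step 1: Choice of constants.} There are $y_1<y_2<\bar k$ with $m(y_1)<m(y_2)$. After subdividing, we may assume that $y_2-y_1<k_0$. We may also assume that $y_2$ is the first maximizer of $m$ on $[y_1,y_2]$. Since $m$ decreases strictly on intervals where $G$ is constant, we then have
\begin{equation}\label{G strict}
G(y)>G(y_2)\qquad\text{for all }y<y_2 .
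\end{equation}
As $u(y,m_0)=m(y)$, we can choose $w_1\in(H(y_2),m_0)$ with $u(y_1,w_1)<u(y_2,w_1)$. Next we choose $\ell$ so that $\ell-H^{-1}(w_1)$ lies strictly between these two numbers. Then, for some $w_0\in(H(y_2),w_1)$ close to $w_1$,
\begin{equation}\label{ell}
\ell-u(y_1,w_1)>H^{-1}(w_1)\qquad\text{and}\qquad\ell-u(y_2,w_0)<H^{-1}(w_0).
\end{equation}
Finally, fix $y_3\in(H^{-1}(w_1),\bar k)$ and let $\tilde u(y,w)=u(y\wedge y_3,w\wedge H(y_3))_+$. This function is bounded and nondecreasing in $w$, and it is Lipschitz by \eqref{standing}.

\emph{Step 2: A shooting problem.} We measure time in units of $1/b$ and put $\alpha=a/b$. Let $g$ be continuous on $[0,T]$ with $g(0)=g(T)=0$. For $w\in[0,w_1]$, consider
\begin{equation}\label{shooting}
y(t)=\max_{s\le t}\big(g(s)-p(s)\big)_+,\qquad\dot p=\theta\tilde u(y,z)-p,\qquad\dot z=\alpha\big(z-H(y)\big),
\end{equation}
with $p(0)=0$ and $z(0)=w$. This forward system is Lipschitz. It has a unique solution, and $\cE(w):=z(T)-H(y(T))$ is continuous in $w$.

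Suppose that $\cE(w)=0$ and $w_1e^{\alpha T}<H(y_3)$. Extend $g$, $y$ and $z$ constantly beyond $T$, and extend $p$ by its equation. Since $p\ge0$, \eqref{shooting} then holds on $[0,\infty)$. As $z$ is bounded, we have $z(t)=\int_t^\infty\alpha e^{-\alpha(s-t)}H(y(s))\,ds$. Therefore
$$H(y(t))\le z(t)\le z(T)\le w_1e^{\alpha T}<H(y_3),$$
and so $\tilde u(y,z)=u(y,z)$. Thus $Y_t=y(bt)$ solves \eqref{system} with input $f_t=g(bt)$.

\emph{Step 3: Two solutions.} Let $t_1=(y_2-y_1)/(w_1-w_0)$, $t_2>t_1+1$, $T=t_2+1$ and $0<\nu<1/2$. Put $g(t)=w_1(1-e^{-t})$ on $[0,t_1]$. On $[t_1,T]$, let $g$ be the linear interpolation of $g(t_1)$ and the values
$$g(t_1+\nu)=g(t_1)+y_1,\qquad g(t_2+\nu)=\ell,\qquad g(t_1+2\nu)=g(t_2)=g(t_2+2\nu)=g(T)=0 .$$

We first study the limiting system with $(\nu,\alpha,\theta)=(0,0,1)$. In it, $z\equiv w$. The function $y$ is replaced by $y\vee(g(t_1)+y_1-p)$ just after $t_1$ and by $y\vee(\ell-p)$ just after $t_2$, and it is otherwise constant after $t_1$. On $[0,t_1]$ the solution is given by
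$$\dot y=w_1-y-\tilde u(y,w),\qquad y(0)=0,\qquad p=g-y .$$
Indeed, this scalar autonomous equation has $\dot y(0)=w_1-w\ge0$, so its solution is nondecreasing. Hence the value of $y$ on $(t_1,t_2]$ is $\varphi(w):=y(t_1)+y_1$, and $\varphi$ is nonincreasing. For $w\in[w_0,w_1]$ and $y\le y_2-y_1<k_0$ we have $\tilde u(y,w)=w-y$. It follows that
$$\varphi(w)=y_1+(w_1-w)t_1\quad\text{on }[w_0,w_1],\qquad\varphi(w_0)=y_2,\qquad\varphi(w_1)=y_1 .$$
As $t_2\to\infty$, we have $p(t_2)\to\tilde u(\varphi(w),w)$, and therefore
$$\cE(w)\longrightarrow w-H\Big(\varphi(w)\vee\big(\ell-\tilde u(\varphi(w),w)\big)\Big).$$
By \eqref{ell}, we can fix $t_2$ so large that $\cE(w_1)<0<\cE(w_0)$. Also $\cE(0)\le-H(y_2)<0$. We fix $w_2\in(w_0,w_1)$ with $\cE(w_2)>0$.

Now we return to \eqref{shooting}. The functions $p$ are nonnegative and uniformly Lipschitz. Outside the two intervals $[t_i,t_i+2\nu]$, the distance between $y(t)$ and its counterpart in the limiting system is thus at most $O(\nu)$ plus the largest distance between the two functions $p$ on $[0,t]$. By Gronwall's lemma, $\cE(w)$ and $y(t_2)$ converge to their limiting values, uniformly in $w$, as $(\nu,\alpha,\theta)\to(0,0,1)$.

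Since $(\alpha,\theta)\to(0,1)$ as $\kappa\downarrow0$, the four strict inequalities for $\cE$ persist for small $\nu$ and $\kappa$, and $w_1e^{\alpha T}<H(y_3)$. So $\cE$ has one zero in $(0,w_0)$ and another in $(w_2,w_1)$. The corresponding solutions of \eqref{system} satisfy
$$Y_{t_2/b}\ge y_2-o(1)\qquad\text{and}\qquad Y'_{t_2/b}\le\varphi(w_2)+o(1),$$
where $\varphi(w_2)<y_2$. By \eqref{G strict}, the survival probabilities $P[\tau>t_2/b]=G(Y_{t_2/b})$ and $G(Y'_{t_2/b})$ differ for small $\nu$ and $\kappa$.

\emph{Step 4: The fundamentals.} It remains to show that $f_t=g(bt)$ comes from some $S$ as in Proposition \ref{reduction prop}. Consider the linear system
$$\dot n_1=-(1-\theta)bn_1-\theta bn_2+\theta b(\ol f-f),\qquad\dot n_2=a(n_2-n_1).$$
Its matrix has determinant $-ab<0$, and $(0,1)$ is not an eigenvector. The forcing is bounded, so there is a bounded solution. By adding a decaying solution of the homogeneous system, we can arrange that $n_1(0)=0$. Boundedness gives $n_2=\ol{n_1}$. With $\xi=f-n_1$, the first equation then reads $n_1=\theta\cA(\ol\xi-\xi)$. Hence $S=c-\gamma\xi$ is a bounded deterministic fundamental process with input $f$. \qed

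\subsection{Proofs of Proposition \ref{frictionless prop} and Theorem \ref{explicit thm}}

We make no assumption on $m$ here. For real $z$ and $y\ge0$, let
$$\Theta(z,y)=z-E\big[(z-K)_+\Ind{\{K\le y\}}\big].$$
This function is nonincreasing in $y$ and $1$-Lipschitz in $z$. For $y\le\bar k$ and $H(y)\le w\le m_0$, a direct computation gives
\begin{equation}\label{Theta}
w-\Theta(z,y)=G(y)\big(y+u(y,w)-z\big)\quad\text{if }z\ge y,\qquad w-\Theta(z,y)\ge0\quad\text{if }z\le y .
\end{equation}
Let $f^0=(c-\wh S)/\gamma$, and let $\eps\ge0$ be an integrable random variable. We call a right-continuous, nondecreasing, $(\cF_t)$-adapted process $Y$ with $0\le Y\le\bar k$ an \emph{$\eps$-solution} if, with $W=H(Y)$, the process
$$e^{-a_0t}\big(\wh W_t-\Theta(f^0_t,Y_t)\big)$$
is at least $-\eps$ at all times and at most $\eps$ at the record times of $Y$. The next proof adapts the level-crossing argument used in the representation problem of Bank and El Karoui \cite{BEK}.

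\begin{lemma}\label{level lemma}
Any two $\eps$-solutions satisfy $E\big[\int_0^\infty a_0e^{-a_0t}(\delta W_t)^2\,dt\big]\le8m_0E[\eps]$.
\end{lemma}

\begin{proof}
Fix $y>0$ and let
$$\rho_1=\inf\{t\,|\,Y_t\ge y\},\qquad\rho_2=\inf\{t\ge\rho_1\,|\,Y'_t\ge Y_t\},\qquad A=\{\rho_1<\infty,\ Y'_{\rho_1}<y\}.$$
On $A$, the time $\rho_1$ is a record time of $Y$ at which $Y>Y'$. If $\rho_2$ is finite, it is a record time of $Y'$ at which $Y'\ge Y$. The monotonicity of $\Theta$ gives, on $A$,
$$e^{-a_0\rho_1}\delta\wh W_{\rho_1}\le2\eps\qquad\text{and}\qquad e^{-a_0\rho_2}\delta\wh W_{\rho_2}\ge-2\eps .$$
If $Y'_t<y\le Y_t$, then $A$ occurs and $t\in[\rho_1,\rho_2)$. Moreover, $\delta W\ge0$ on this interval. So \eqref{sampling}, with $a_0$ in place of $a$, yields
$$E\Big[\int_0^\infty a_0e^{-a_0t}\,\delta W_t\,\Ind{\{Y'_t<y\le Y_t\}}\,dt\Big]\le4E[\eps].$$
Integrating with respect to $G(y)\,dy$ bounds the contribution of $(\delta W)_+^2$ by $4m_0E[\eps]$. Now exchange $Y$ and $Y'$.
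\end{proof}

\begin{proof}[Proof of Proposition \ref{frictionless prop}]
The function $H$ is strictly increasing up to $\bar k$. By Lemma \ref{level lemma}, it is thus enough to show that a frictionless equilibrium $Y$ is a $0$-solution. As in \eqref{filter},
\begin{equation}\label{X frictionless}
X_t=\wh S_t+\gamma I_t+\gamma\Ind{\{t<\tau\}}u(Y_t,\wh W_t).
\end{equation}
By Fubini's theorem, $Y+u(Y,\wh W)\ge f^0$ as long as $Y<\bar k$, with equality at record times. By \eqref{Theta}, it only remains to show that $f^0_t\ge\bar k$ at a record time $t$ with $Y_t=\bar k$. The condition $X_\tau\le c$ says that $f^0\ge k$ at the first time when $Y\ge k$, for almost every $k$ under the law of $K$. These times tend to $t$ as $k\to\bar k$, and $f^0$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit thm}]
\emph{Step 1: The function $D$.} Let $\Gamma(y)=G(y)e^{-\eta y}$. The function $\Lambda(d)=de^{-\eta d}$ maps $[0,1/\eta]$ increasingly onto $[0,1/(e\eta)]$. Put $\psi(l)=\exp\big(-\eta\Lambda^{-1}(l\wedge\frac1{e\eta})\big)$. This function is continuous and nonincreasing, with values in $[1/e,1]$. In terms of $j=\Gamma\Lambda(D)$, equation \eqref{D eq} becomes
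\begin{equation}\label{j eq}
j(y)=\int_y^{\bar k}\Gamma(k)\,\psi\big(j(k)/\Gamma(k)\big)\,dk,
\end{equation}
together with the constraint $j\le\Gamma/(e\eta)$.

Since $\Gamma$ is integrable, Schauder's theorem gives a continuous solution of \eqref{j eq} that is positive on $[0,\bar k)$. The difference of two solutions is nondecreasing wherever it is positive, and it tends to $0$ at $\bar k$. So the solution is unique. Likewise, $j-\Gamma/(e\eta)$ has derivative $h\Gamma/(e\eta)\ge0$ wherever it is positive, and its limit at $\bar k$ is at most $0$. So the constraint holds, and $D=\Lambda^{-1}(j/\Gamma)$ is the unique solution of \eqref{D eq}.

On the open set $\{D<1/\eta\}$, the function $D$ is locally Lipschitz. There, the relation $d(GDe^{-\eta x})=-Ge^{-\eta x}dy$ gives
\begin{equation}\label{ode}
(1-\eta D)\,dx=hD\,dy .
\end{equation}
Hence $x$ is nondecreasing on each component of this set. On its complement, $x(y)=y+1/\eta$. By continuity, $x$ is nondecreasing everywhere. Thus $D$ has locally finite variation, and the chain rule gives \eqref{ode} on all of $[0,\bar k)$. By \eqref{D eq} we have $D(y)\le\bar k-y$, so $D$ is continuous at $\bar k$ if $\bar k<\infty$.

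\emph{Step 2: Verification.} For finite $k\in(0,\bar k]$, we have $Y^0_t\ge k$ if and only if $M_t\ge x(k)$. So $Y^0$ is right-continuous, and it first reaches or exceeds $k$ at the time $T_k$ when $f^0$ hits $x(k)$. While $Y^0<\bar k$, we have $x(Y^0)=M\vee D(0)$ and hence $R=x(Y^0)-f^0$. Since $e^{\eta f^0_t-a_0t}$ is a martingale, $W^0=H(Y^0)$ satisfies
\begin{align*}
\wh{W^0_t}-W^0_t&=\int_{Y^0_t}^{\bar k}G(k)\,E\big[e^{-a_0(T_k-t)}\,\big|\,\cF_t\big]\,dk\\
&=\int_{Y^0_t}^{\bar k}G(k)e^{-\eta(x(k)-f^0_t)}\,dk=G(Y^0_t)D(Y^0_t)e^{-\eta R_t}.
\end{align*}
With \eqref{X frictionless}, this proves (a). Since $\eta D\le1$, the right-hand side of \eqref{X0} is at least $c$, with equality exactly when $R_t=0$. This is the case at all record times of $Y^0$.

Next, $\tau^0=T_K$. If this time is finite, then $R_{\tau^0}=0$, so that $X^0_{\tau^0-}=c$, and
$$X^0_{\tau^0}=c-\gamma x(K)+\gamma K=c-\gamma D(K).$$
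This proves (b) and shows that $Y^0$ is a frictionless equilibrium. It is unique by Proposition \ref{frictionless prop}.

\emph{Step 3: The local time.} The process $D(Y^0)$ has finite variation and is locally constant on $\{R>0\}$. Integration by parts in \eqref{X0} therefore gives, before $\tau^0$,
$$dX^0=\gamma\big(1-\eta D(Y^0)e^{-\eta R}\big)\,dR+\tfrac12\gamma\eta^2D(Y^0)e^{-\eta R}\,d\langle R\rangle .$$
The set $\{R=0\}$ has Lebesgue measure zero. By Tanaka's formula and a change of variables,
$$\frac12L^c_t(X^0)=\int_0^t\Ind{\{R_s=0\}}\,dX^0_s=\gamma\int_0^t\big(1-\eta D(Y^0_s)\big)\,d\big(M_s\vee D(0)\big)=\gamma\int_0^{Y^0_t}\big(1-\eta D(y)\big)\,dx(y).$$
Now (c) follows from \eqref{ode}.
\end{proof}

\subsection{Proof of Theorem \ref{limit thm}}

Let $\kappa\le1$, and let $Y,q,U,W$ be the solution of \eqref{system} for the equilibrium with slippage $\kappa$. Constants $C$ do not depend on $\kappa$. Since $\ol S-S=\mu/a$ and $a=\theta a_0$, the input is
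\begin{equation}\label{input}
f_t=f^0_t+\frac\mu{\gamma a_0}e^{-bt}.
\end{equation}
We first show that expectations cannot fluctuate faster and faster as $\kappa\downarrow0$.

\begin{lemma}\label{volatility lemma}
We have $d\ol W_t=a(\ol W_t-W_t)\,dt+\zeta_t\,dB_t$ with $|\zeta|\le2\sigma/\gamma$.
\end{lemma}

\begin{proof}
The martingale representation theorem gives $\zeta$. Fix $t\ge0$ and $\Delta>0$, and let $B'$ be obtained from $B$ by changing the sign of its increments on $[t,t+\Delta]$. Then $B'$ is a Brownian motion that generates the same filtration. The solution $Y$ is a nonanticipative functional of $B$. The same functional of $B'$ is a solution $Y'$ for the corresponding input $f'$, and $U'=U$ on $[0,t]$. We have
$$\sup_s|\delta f_s|=\eps:=\frac{2\sigma}\gamma\max_{s\le\Delta}|B_{t+s}-B_t| .$$
On $[0,t+\Delta]$ we also have $|\delta q|\le bm_0\Delta$ and $|\delta Y|\le\eps+bm_0\Delta$. Applying Lemma \ref{comparison lemma} at time $t+\Delta$ in both directions gives $|\delta\ol W_{t+\Delta}|\le\eps+bm_0\Delta$. By the symmetry between $B$ and $B'$ and by Doob's inequality,
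$$\Big|E\big[\ol W_{t+\Delta}(B_{t+\Delta}-B_t)\,\big|\,\cF_t\big]\Big|=\frac12\Big|E\big[\delta\ol W_{t+\Delta}(B_{t+\Delta}-B_t)\,\big|\,\cF_t\big]\Big|\le\frac{2\sigma}\gamma\Delta+bm_0\Delta^{3/2}.$$
The first conditional expectation differs from $E[\int_t^{t+\Delta}\zeta_s\,ds\,|\,\cF_t]$ by at most $am_0\Delta^{3/2}$. Along dyadic partitions, the step processes with values $\Delta^{-1}E[\int_t^{t+\Delta}\zeta_s\,ds\,|\,\cF_t]$ converge to $\zeta$ in $L^2$ on bounded intervals. Letting $\Delta\downarrow0$ with $\kappa$ fixed proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit thm}]
Fix $\beta\in(0,1/2)$. By Lemma \ref{volatility lemma} and Kolmogorov's criterion, the $\beta$-H\"older seminorms of $\ol W$ and $S$ on $[n,n+2]$ have expectations bounded uniformly in $n$ and $\kappa$. Hence there is a random variable $\Xi\ge1$ with $E[\Xi]\le C$ and
\begin{equation}\label{holder}
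|\ol W_t-\ol W_s|+|f^0_t-f^0_s|\le\Xi e^{a_0t}(t-s)^\beta,\qquad0\le s\le t .
\end{equation}
We will estimate $\pi_t:=\ol W_t-\Theta(f^0_t,Y_t)$.

\emph{Step 1: Upper bound.} Let $t$ be a record time of $Y$, so that $f_t=Y_t+q_t>0$. By \eqref{input}, $S_0-S_t$ then exceeds the positive constant $\min\{S_0,S_0+\mu/a_0\}-c$. So \eqref{holder} gives
$$e^{-bt}\le C\Xi e^{a_0t}t^\beta e^{-bt}\le C\Xi e^{a_0t}b^{-\beta}.$$
By \eqref{Theta}, we have $\ol W_t-\Theta(f_t,Y_t)=G(Y_t)(U_t-q_t)$. This vanishes if $Y_t=\bar k$. Otherwise, \eqref{u monotone} yields
$$G(Y_t)U_s\ge\ol W_s-H(Y_t)\ge G(Y_t)U_t-|\ol W_t-\ol W_s|,\qquad s\le t .$$
Integrating against $\theta be^{-b(t-s)}ds$, we obtain
$$G(Y_t)(U_t-q_t)\le m_0(1-\theta+e^{-bt})+C\Xi e^{a_0t}b^{-\beta}.$$
Together with \eqref{input}, this shows that $\pi_t\le C\Xi e^{a_0t}\kappa^\beta$.

\emph{Step 2: Lower bound.} Let $t$ be arbitrary, $\Delta=\kappa^{1/(1+\beta)}$ and $\omega=\Xi e^{a_0t}\Delta^\beta$. By \eqref{holder} and the properties of $\Theta$, we have $\pi_s\le\pi_t+\omega$ for $(t-\Delta)_+\le s\le t$. Suppose that $\pi_t+\omega<0$. Then $t>\Delta$, because $\pi_0\ge0$. For $s\in[t-\Delta,t]$, \eqref{Theta} shows that $Y_s<\bar k$ and $Y_s+U_s-f^0_s\le\pi_s$. Since $q_s\ge f_s-Y_s$, it follows that
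$$\dot q_s\le b(U_s+Y_s-f_s)\le b(\pi_t+\omega)+Cbe^{-bs}.$$
As $0\le q\le m_0$, integration gives $b\Delta(\pi_t+\omega)\ge-C$. So in all cases $\pi_t\ge-C\Xi e^{a_0t}\kappa^{\beta/(1+\beta)}$.

\emph{Step 3: The inventory.} Since $|\ol W-\wh W|\le C\kappa$, Steps 1 and 2 show that $Y$ is an $\eps$-solution with $\eps=C\Xi\kappa^{\beta/(1+\beta)}$. By the proof of Proposition \ref{frictionless prop}, $Y^0$ is a $0$-solution. Lemma \ref{level lemma} gives
\begin{equation}\label{rate}
E\Big[\int_0^\infty e^{-a_0t}(W_t-W^0_t)^2\,dt\Big]\le C\kappa^{\beta/(1+\beta)}.
\end{equation}
We have $E|I^\kappa_t-I^0_t|=E|W_t-W^0_t|$. The first assertion follows by taking $\beta$ close to $1/2$.

\emph{Step 4: The exchange rate.} Let $U^0=u(Y^0,\wh{W^0})$, $V=U\Ind{\{Y<K\}}$ and $V^0=U^0\Ind{\{Y^0<K\}}$. By Lemma \ref{demand lemma}, \eqref{filter} and \eqref{X frictionless},
$$X^\kappa_t-X^0_t=\gamma(I^\kappa_t-I^0_t)-\frac\mu{a_0}e^{-bt}+\gamma(\theta\cA V_t-V^0_t).$$
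At a time when $Y\le Y^0$, \eqref{G ineq} gives
\begin{align*}
E\big[|V-V^0|\,\big|\,\cF_\infty\big]&\le2\big(G(Y)-G(Y^0)\big)U+\big|G(Y)U-G(Y^0)U^0\big|\\
&\le3|W-W^0|+|\ol W-\wh{W^0}| .
\end{align*}
The same final bound holds when $Y\ge Y^0$. By \eqref{rate}, we conclude that $V\to V^0$ in $L^1(\Omega\times[0,T])$. The operators $\cA$ are contractions on this space and converge strongly to the identity as $b\to\infty$. This proves the second assertion.
\end{proof}

\end{document}
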